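# Spurious Minima in Linear Quadratic Preview Tracking and a Semidefinite Constraint That Removes Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Linear Quadratic Tracking (LQT) with full preview, the feedback gain $K$ also determines the filter that drives the feedforward gain $K_v$. Kang and You avoid this coupling by optimizing a surrogate made of constant set-points. We ask whether the true tracking cost can be optimized directly. For controllable plants with a full-column-rank input matrix $B$ and positive definite weights, the answer depends on one constraint. If $K_v$ is free, every plant with at least two states has a spurious local minimum for some periodic reference. On an underactuated plant, *almost every* stabilizing policy is such a minimum for a suitable periodic reference. If $BK_v$ is required to be symmetric positive semidefinite, as it is at the optimum, then every local minimum is global for *every* bounded reference. In the interior of this class, a single flow improves all bounded references simultaneously at an explicit exponential rate. For bounded references whose autocorrelations exist, projected policy gradient with a small step converges globally and linearly, with no richness condition on the reference.

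**Keywords:** Linear quadratic tracking, policy optimization, preview control, optimization landscape, direct data-driven control.

## 1 Introduction

Policy optimization succeeds on the Linear Quadratic Regulator (LQR) because the nonconvex cost has only one stationary point and is gradient dominated (Fazel et al. 2018, Bu et al. 2019). Data-enabled policy optimization (DeePO) uses this geometry to update a controller directly from sample covariances (Zhao et al. 2024). Extending such methods to tracking requires knowing what the reference does to the landscape.

Constant references are well understood. Gradient dominance holds for affine policies (Ren et al. 2020, Zhao et al. 2023), and DeePO converges linearly for a set-point (Kang et al. 2024). Beyond static policies, the picture depends on the parameterization. Full-order LQG control has no spurious local minima (Zheng and Tang 2026), whereas gain-scheduled LQR can have them (Shakeri et al. 2026). For iterative $H_2$ controller tuning, Bazanella et al. (2008) characterize and enlarge the domain of attraction of the global minimum. None of these results covers a preview filter tied to the feedback gain.

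The closest work is Kang and You (2026). They formulate LQT over the gains $(K,K_v)$ for a time-varying reference and identify the coupling as the main obstacle. They then replace the objective by a sum of $n$ set-point costs, which has the same optimal gains. Their convergence theorems concern this surrogate. They leave open whether the original cost has bad local minima, and whether descent on the surrogate improves tracking of the actual reference.

We first show that the obstacle is real. Spurious minima occur on every plant with $n\ge2$ states that satisfies our standing assumptions. With fewer inputs than states, almost every stabilizing policy is a nondegenerate local minimizer for some periodic reference. At such a policy, every sufficiently small update makes that reference worse.

We then show that the objective need not be replaced. It suffices to write $K_v=\Gamma B^\top$ with $\Gamma\succeq0$. On this class we construct one direction that decreases the cost of all references of a given amplitude, in proportion to their optimality gaps. To our knowledge, this gives the first global optimality guarantee for local search on the coupled cost with arbitrary bounded references.

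Two ingredients come from earlier work. The use of a policy-iteration step (Hewer 1971) as a descent direction follows Bhandari and Russo (2019). The flow in Section 4.2 is the small-step limit of the KL-regularized policy iteration of Bhole et al. (2026), where $\Gamma$ is proportional to a probing covariance and there is no reference. It can also be viewed as a continuous version of Newton's method for spectral factorization (Wilson 1972). What is new here is its effect on tracking costs.

Section 2 states the problem. Sections 3 and 4 treat free and semidefinite feedforward gains, respectively. Section 5 gives the DeePO algorithm, and Section 6 concludes. Longer proofs are in the appendices.

## 2 Problem Formulation

### 2.1 The model-based LQT problem

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,$$
with a deterministic initial state. The following holds throughout.

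**Assumption 1.** The pair $(A,B)$ is controllable, $\operatorname{rank}B=m$, and $Q,R\succ0$. The noise is i.i.d. with mean zero and covariance $I_n$.

For a bounded deterministic reference $z$, the cost is
$$J_z=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}\big[(x_t-z_t)^\top Q(x_t-z_t)+u_t^\top Ru_t\big].$$
For a gain $K$ such that $A_K=A+BK$ is Schur stable, define
$$\begin{aligned}P_K&=Q+K^\top RK+A_K^\top P_KA_K,&\Sigma_K&=I+A_K\Sigma_KA_K^\top,\\ H_K&=R+B^\top P_KB,&E_K&=RK+B^\top P_KA_K.\end{aligned}$$
A subscript $\star$ denotes evaluation at the LQR gain $K_\star$, and $\underline\sigma$ is the smallest singular value.

We use the following LQR facts (Fazel et al. 2018, Bu et al. 2019). The function $\operatorname{tr}P_K$ has compact sublevel sets and gradient $2E_K\Sigma_K$. The matrix $E_K$ vanishes exactly at $K_\star$. Moreover,
$$P_K\succeq P_\star,\qquad \operatorname{tr}(P_K-P_\star)\ge\underline\sigma(R)\|K-K_\star\|_F^2.\tag{1}$$
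In particular, $P_K$ has zero derivative at $K_\star$, so the derivative of $E_K$ there is $\dot K\mapsto H_\star\dot K$.

### 2.2 The coupled and the reference-decoupled problems

A policy $\theta=(K,K_v)$ in $\mathcal S=\{\theta:\rho(A_K)<1\}$ applies
$$u_t=Kx_t+K_vv_{t+1},\qquad v_t=A_K^\top v_{t+1}+Qz_t,\tag{2}$$
where $v$ is the bounded solution. The optimal tracker is $\theta_\star=(K_\star,H_\star^{-1}B^\top)$ (Lewis et al. 2012), and we write $J_z^\star=J_z(\theta_\star)$. The *coupled problem* is
$$\min_{\theta\in\mathcal S}J_z(\theta).\tag{3}$$
A local minimizer is *spurious* if its cost exceeds $J_z^\star$.

This is problem (9) of Kang and You (2026). They print $v_t$ in the control law and omit the transpose there. We use the form (2), under which the Riccati gains are optimal. Their reference-decoupled problem replaces $J_z$ by the summed costs of the $n$ coordinate set-points. Our question is whether such a replacement is needed.

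## 3 The Coupled Cost with a Free Feedforward Gain

### 3.1 Cost and policy gradient

A bounded reference *has a spectrum* if $\lim_T T^{-1}\sum_{t<T}z_{t+k}z_t^\top$ exists for every $k$. By Herglotz's theorem, these limits are the moments of a positive semidefinite matrix measure $\mu$ on the unit circle. We then write $J_\mu$ for the cost.

Every bounded reference has spectra along subsequences of horizons. Let $\mathcal M_z$ be the set of them. A diagonal argument along a subsequence attaining the limit superior gives
$$J_z(\theta)=\max_{\mu\in\mathcal M_z}J_\mu(\theta).\tag{4}$$

Let $\zeta$ denote the forward shift. Real rational matrices without poles on the unit circle act as two-sided filters with summable impulse responses. For filtered versions $a,b$ of $z$, let $\langle a,b\rangle$ be the time average of $a_t^\top b_t$ along the horizons defining $\mu$, and let $\|a\|^2=\langle a,a\rangle$. The adjoint of a filter $F$ is $F^\sim(\zeta)=F(1/\zeta)^\top$.

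Define the filters
$$\begin{aligned}G_K&=(\zeta I-A_K)^{-1}B,&W_K&=(\zeta^{-1}I-A_K^\top)^{-1},\\ \Pi_K&=H_K+E_KG_K+G_K^\sim E_K^\top,&D_K&=I-(K-K_\star)G_\star,\\ \Psi_\theta&=\Pi_KK_v-B^\top.\end{aligned}$$
Define also the signals
$$p=W_KQz,\qquad y=B^\top p=G_K^\sim Qz,\qquad f=\Psi_\theta p.$$
Thus $p_t=v_{t+1}$.

**Lemma 1.** For $\theta\in\mathcal S$, the filter $D_K$ is invertible on the unit circle, and
$$G_KD_K=G_\star,\qquad D_K^\sim\Pi_KD_K=H_\star.\tag{5}$$
For every spectrum $\mu$,
$$J_\mu(\theta)-J_\mu^\star=\operatorname{tr}(P_K-P_\star)+\|F_\theta z\|^2,\qquad\|F_\theta z\|^2=\langle f,\Pi_K^{-1}f\rangle,\tag{6}$$
where
$$F_\theta=H_\star^{-1/2}D_K^\sim\Psi_\theta W_KQ=H_\star^{1/2}D_K^{-1}K_vW_KQ-H_\star^{-1/2}G_\star^\sim Q.\tag{7}$$
For a direction $\dot\theta=(\dot K,\dot K_v)$, put
$$T_\theta[\dot\theta]=\dot K_v+\dot KG_KK_v+K_vW_K\dot K^\top B^\top.$$
Then the directional derivatives are
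$$\dot F_\theta=H_\star^{1/2}D_K^{-1}T_\theta[\dot\theta]W_KQ,\tag{8}$$
$$\nabla J_\mu(\theta)[\dot\theta]=2\operatorname{tr}(\dot K^\top E_K\Sigma_K)+2\langle f,T_\theta[\dot\theta]p\rangle.\tag{9}$$

### 3.2 Spurious local minima

On an underactuated plant, the reference can place a local minimum almost anywhere.

**Theorem 1.** Let $m<n$ and $N\ge4n$. There is a nonzero polynomial $\varphi$ in the entries of $\theta$ with the following property. For every $\theta\in\mathcal S$ with $\varphi(\theta)\ne0$, some $N$-periodic reference $z$ satisfies
$$\nabla J_z(\theta)=0,\qquad\nabla^2J_z(\theta)\succ0,\qquad J_z(\theta)>J_z^\star.$$

These policies form an open dense subset of $\mathcal S$ of full measure. By (6), their optimality gaps can be arbitrarily large.

The reference in the proof has two parts. The large part is tracked optimally by $\theta$ and by no nearby policy. The small part cancels the gradient of the regulation cost.

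**Remark 1.** At every policy covered by Theorem 1, each sufficiently small nonzero change of the gains increases $J_z$ for the corresponding reference. This includes a small step on any surrogate. In particular, the reference-decoupled iteration is not a descent method for all references.

Full actuation does not remove the spurious minima.

**Theorem 2.** Problem (3) is free of spurious local minimizers for all periodic references if and only if $n=1$.

For example, let $A=0$, $B=I_2$, $Q=R=I_2/2$ and $0<|\delta|<1$. The proof produces spurious minimizers arbitrarily close to
$$K=\begin{bmatrix}0&0\\0&\delta\end{bmatrix},\qquad K_v=\begin{bmatrix}1&0\\1&0\end{bmatrix},$$
although $\theta_\star=(0,I_2)$.

## 4 The Coupled Cost with a Semidefinite Feedforward Gain

The optimal tracker has $BK_v=BH_\star^{-1}B^\top$, which is symmetric positive semidefinite. Since $B$ has full column rank, this property is equivalent to $K_v=\Gamma B^\top$ with $\Gamma=\Gamma^\top\succeq0$. We therefore consider
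$$\mathcal C=\{\theta=(K,\Gamma):\rho(A_K)<1,\ \Gamma=\Gamma^\top\succeq0\},$$
with the same cost and the same preview filter. We drop the subscript $K$ where it is clear. On $\mathcal C$,
$$f=(\Pi\Gamma-I)y,\qquad T_\theta[\dot\theta]p=(\dot\Gamma+\dot KG\Gamma+\Gamma G^\sim\dot K^\top)y.\tag{10}$$

### 4.1 Global optimality of local minima

For a constant matrix $X\succeq0$, define
$$\Phi(X)=\operatorname{tr}(E^\top XE\Sigma)+\langle f,Xf\rangle.$$
For $X\succ0$, define the reference-independent number
$$\chi(K,X)=\max_{|\zeta|=1}\lambda_{\max}\big(X^{-1}\Pi_K(\zeta)^{-1}\big).$$

**Lemma 2.** For every $X\succ0$, we have $J_\mu(\theta)-J_\mu^\star\le\chi(K,X)\,\Phi(X)$.

We combine two directions that do not depend on the reference:
$$d_1=(-\Gamma E,\ \Gamma-\Gamma H\Gamma),\qquad d_2=(-H^{-1}E,\ H^{-1}-\Gamma).$$
The first never increases the cost, but it cannot raise the rank of $\Gamma$. The second moves $\Gamma$ off the boundary of the cone, at the price of a cross term that the first absorbs.

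**Theorem 3.** Let $\theta\in\mathcal C$ and $\bar z\ge0$, and set
$$\kappa=\|H^{-1}\|^{1/2}\|\Gamma\|^{1/2}\|G\|_\infty^2\|Q\|\,\bar z,\qquad d=d_2+\tfrac12\kappa^2d_1.$$
Then $\theta+sd\in\mathcal C$ for small $s\ge0$, and every spectrum with $\|z\|\le\bar z$ satisfies
$$\nabla J_\mu(\theta)[d]\le-\frac{J_\mu(\theta)-J_\mu^\star}{\chi(K,H^{-1})}.\tag{11}$$
Consequently, for every bounded reference, every local minimizer of $J_z$ on $\mathcal C$ has cost $J_z^\star$. If $z$ has a spectrum, the same holds for every first-order stationary point on $\mathcal C$, including those with singular $\Gamma$.

*Proof.* For $\dot\theta=d_1$, (10) gives
$$T_\theta[d_1]p=(\Gamma-\Gamma\Pi\Gamma)y=-\Gamma f.$$
Hence (9) becomes
$$\nabla J_\mu[d_1]=-2\Phi(\Gamma).\tag{12}$$

For $\dot\theta=d_2$, (10) gives
$$T_\theta[d_2]p=-H^{-1}f+\big(H^{-1}G^\sim E^\top\Gamma-\Gamma G^\sim E^\top H^{-1}\big)y.$$
We have $\|y\|\le\|G\|_\infty\|Q\|\bar z$ and $\Sigma\succeq I$. The inner product of $f$ with the last term is therefore at most
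$$\kappa\big(\|H^{-1/2}f\|\,\|\Gamma^{1/2}E\|+\|\Gamma^{1/2}f\|\,\|H^{-1/2}E\|\big)\le\kappa\sqrt{\Phi(H^{-1})\Phi(\Gamma)}.$$
It follows that
$$\nabla J_\mu[d_2]\le-2\Phi(H^{-1})+2\kappa\sqrt{\Phi(H^{-1})\Phi(\Gamma)}\le-\Phi(H^{-1})+\kappa^2\Phi(\Gamma).$$
Together with (12), this gives $\nabla J_\mu[d]\le-\Phi(H^{-1})$. Lemma 2 yields (11).

For feasibility, put
$$s_1=(1+\|H\|\|\Gamma\|)^{-1},\qquad\Gamma'=\Gamma+s_1(\Gamma-\Gamma H\Gamma),\qquad s_0=\Big(1+\frac{\kappa^2}{2s_1}\Big)^{-1}.\tag{13}$$
Then $\Gamma'\succeq0$, because $\Gamma H\Gamma\preceq\|H\|\|\Gamma\|\Gamma$. For $0\le s\le s_0$, the second component of $\theta+sd$ is a convex combination of $\Gamma$, $H^{-1}$ and $\Gamma'$. Stability is an open condition, so $d$ is feasible. This proves the claim about stationary points.

Finally, let $z$ be any reference bounded by $\bar z$, and write $\chi=\chi(K,H^{-1})$. By (6), the Hessians of $J_\mu$ near $\theta$ are bounded uniformly over $\mu\in\mathcal M_z$. Thus, for small $s$ and a constant $c$,
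$$J_\mu(\theta+sd)\le(1-s/\chi)J_\mu(\theta)+(s/\chi)J_\mu^\star+cs^2.$$
By (4), the same inequality holds for $J_z$. Hence $\theta$ is not a local minimizer unless $J_z(\theta)=J_z^\star$. ∎

### 4.2 Simultaneous improvement of all references

When $\Gamma\succ0$, the direction $d_1$ suffices, and no amplitude bound is needed.

**Theorem 4.** From any $\theta(0)\in\mathcal C$ with $\Gamma(0)\succ0$, the flow
$$\frac{dK}{d\tau}=-\Gamma E_K,\qquad\frac{d\Gamma}{d\tau}=\Gamma-\Gamma H_K\Gamma\tag{14}$$
exists for all $\tau\ge0$, stays in the interior of $\mathcal C$, and converges to $\theta_\star$. For every bounded reference, $J_z(\theta(\tau))$ is nonincreasing and
$$J_z(\theta(\tau))-J_z^\star\le\Big(\frac{\chi_0}{\chi_0+e^\tau-1}\Big)^2\big(J_z(\theta(0))-J_z^\star\big),\tag{15}$$
where $\chi_0=\chi(K(0),\Gamma(0))$. If $\chi_0\ne1$, then at each $\tau$ no smaller factor is valid for all bounded references.

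By Remark 1, on an underactuated plant the policies from which any such path can start form a null subset of $\mathcal S$. Theorem 4 shows that this null set contains the whole interior of $\mathcal C$.

## 5 Offline DeePO without Reference Decoupling

### 5.1 Algorithm design

Let $U_0,X_0,X_1$ be input, state and successor-state data of length $t$, with $D_0=[U_0^\top\ X_0^\top]^\top$ of full row rank. Put $\Lambda=D_0D_0^\top/t$, and let a bar denote right multiplication by $D_0^\top/t$. In this section the plant is the certainty-equivalence model $[B\ A]=\bar X_1\Lambda^{-1}$, which is assumed to satisfy Assumption 1.

The covariance parameterization of Zhao et al. (2024) sets $K=\bar U_0V$ and $\bar X_0V=I$, so that $A_K=\bar X_1V$. Since $H_\star\succ R$, the optimal $\Gamma_\star=H_\star^{-1}$ lies in the interior of the known set
$$\mathcal B=\{\Gamma=\Gamma^\top:0\preceq\Gamma\preceq I/\underline\sigma(R)\}.$$
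We iterate
$$V^+=V-\eta(I-\bar X_0^\dagger\bar X_0)\nabla_VJ_z,\qquad\Gamma^+=\operatorname{proj}_{\mathcal B}(\Gamma-\eta\nabla_\Gamma J_z).\tag{16}$$
The gradients come from (9) and (10), with $\nabla_\Gamma$ taken over symmetric matrices. The projection clips eigenvalues.

By the chain rule, the first update is $K^+=K-\eta M\nabla_KJ_z$, where $M=\bar U_0(I-\bar X_0^\dagger\bar X_0)\bar U_0^\top$. This matrix is positive definite (Kang et al. 2024, Lemma 3). The analysis uses only $M\succ0$, so it also covers the model-based method with $M=I$.

### 5.2 Global linear convergence

**Theorem 5.** Let $K^0$ be stabilizing, $\Gamma^0\in\mathcal B$ and $\bar z>0$. There are $\eta_0,c>0$, depending only on $(A,B,Q,R,M,\theta^0,\bar z)$, with the following property. For every $\eta\in(0,\eta_0]$ and every reference that has a spectrum and is bounded by $\bar z$, all iterates of (16) are stabilizing. The gaps $g_k=J_z(\theta^k)-J_z^\star$ are nonincreasing and satisfy
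$$g_k\le\frac{c}{\eta k},\qquad k\ge1.$$
Moreover, for each such reference there is $\nu>0$, independent of $\eta$ and $k$, such that
$$g_{k+1}\le(1-\nu\eta)g_k,\qquad k\ge0.$$

The reference need not determine $\Gamma$ uniquely, and the start $\Gamma^0=0$ is allowed.

## 6 Conclusion

With a free feedforward gain, the coupled LQT problem has spurious minima for suitable periodic references whenever $n\ge2$. The constraint $BK_v=(BK_v)^\top\succeq0$ keeps the optimal tracker and removes these minima for every bounded reference. Policy gradient can then be applied to the tracking cost itself.

The results assume full preview, and the data-driven guarantee concerns the certainty-equivalence model. The references in Theorems 1 and 2 may be large relative to the noise. Finite preview and online data are left for future work.

## Appendix A. Proof of Lemma 1

For $u=Kx+\ell$ and $x^+=A_Kx+B\ell$, expansion gives
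$$x^\top Qx+u^\top Ru+x^{+\top}P_Kx^+-x^\top P_Kx=\ell^\top H_K\ell+2\ell^\top E_Kx.\tag{17}$$
Its Hermitian version with $x=G_K(\zeta)\ell$ and $|\zeta|=1$ shows that
$$\Pi_K=G_K^\sim QG_K+(I+KG_K)^\sim R(I+KG_K).$$
Since $(\zeta I-A_K)G_\star=BD_K$, we have $G_KD_K=G_\star$. It follows that
$$D_K^{-1}=I+(K-K_\star)G_K,\qquad(I+KG_K)D_K=I+K_\star G_\star.$$
Hence $D_K^\sim\Pi_KD_K=\Pi_\star=H_\star$. This proves (5) and shows that $\Pi_K\succ0$ on the circle.

The noise contributes $\operatorname{tr}P_K$ to the cost. With $\ell=K_vp$, the mean state is $G_K\ell$ up to a transient. It contributes
$$\langle\ell,\Pi_K\ell\rangle-2\langle\ell,y\rangle+\langle z,Qz\rangle=\langle f,\Pi_K^{-1}f\rangle-\langle y,\Pi_K^{-1}y\rangle+\langle z,Qz\rangle.$$
By (5), $\Pi_K^{-1}=D_KH_\star^{-1}D_K^\sim$ and $D_K^\sim y=G_\star^\sim Qz$. The last two terms are therefore independent of $\theta$. Since $\Psi_{\theta_\star}=0$, we obtain (6) and (7).

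The derivative of $D_K^{-1}$ is $D_K^{-1}\dot KG_K$, and that of $W_K$ is $W_K\dot K^\top B^\top W_K$. Differentiating the second expression in (7) gives (8). Pairing (8) with the first expression gives (9). ∎

## Appendix B. Proofs in Section 3.2

On $N$-periodic references, $F_\theta$ is a linear map $\mathbb R^{nN}\to\mathbb R^{mN}$ whose entries are rational in $\theta$. Let $\mathcal D_\theta(z)$ be the linear map $\dot\theta\mapsto\dot F_\theta z$. Say that $z^0$ *pins* $\theta$ if $F_\theta z^0=0$ and $\mathcal D_\theta(z^0)$ is injective.

Take distinct roots of unity $\zeta_i$ in the open upper half plane and vectors $p_i\in\ker\Psi_\theta(\zeta_i)$. By (7) and (8), the reference
$$z_t^0=\sum_i\operatorname{Re}\big(\zeta_i^tQ^{-1}W_K(\zeta_i)^{-1}p_i\big)$$
pins $\theta$, provided that
$$T_\theta[\dot\theta](\zeta_i)\,p_i=0\ \text{ for all }i\quad\Longrightarrow\quad\dot\theta=0.\tag{18}$$

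### B.1 Proof of Theorem 1

*Step 1: a suitable feedback gain.* We find a stabilizing $K$ and $a\in\mathbb R^m$ such that $(A_K,Ba)$ is controllable and $(a^\top E_K,A_K)$ is observable.

The pair $(A_\star,B)$ is controllable and $A_\star^\top$ is similar to $A_\star$. Hence $(C,A_\star)$ is observable for some $C\in\mathbb R^{m\times n}$. For $K=K_\star+\epsilon H_\star^{-1}C$ we have $E_K/\epsilon\to C$, so $(E_K,A_K)$ is observable for small $\epsilon\ne0$.

Heymann's lemma states that, for controllable $(A,B)$ and any $a'$ with $Ba'\ne0$, some $K$ makes $(A_K,Ba')$ controllable (Heymann 1968). Such gains are the complement of the zero set of a polynomial, so they are dense. After a small perturbation, $A_K$ is therefore also cyclic. It then has finitely many left and right eigendirections, and the Hautus test shows that a generic $a$ has both required properties.

*Step 2: one pinned policy.* Let $b_1,\dots,b_{n-m}$ be an orthonormal basis of $\ker B^\top$, and let $\tilde B=B(B^\top B)^{-1}$. For $\beta\neq0$ take $K_v=\beta ab_1^\top$.

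Then $\Psi_\theta\tilde B=-I$, so $F_\theta$ is onto. The kernel of $\Psi_\theta(\zeta)$ contains $b_2,\dots,b_{n-m}$ and
$$p(\zeta)=b_1/\beta+\tilde B\,\Pi_K(\zeta)a.$$
For $j\ge2$ we have $T_\theta[\dot\theta]b_j=\dot K_vb_j$. With $c=\dot K_vb_1/\beta$ and $\Xi=\dot K_v\tilde B$,
$$T_\theta[\dot\theta]p=c+\Xi\,\Pi_Ka+\dot KG_Ka+\beta ab_1^\top W_K\dot K^\top\Pi_Ka.\tag{19}$$

At least $2n-1$ of the $N$th roots of unity lie in the open upper half plane. Assign $p(\zeta)$ to $n+1$ of them, and assign $b_2,\dots,b_{n-m}$ to $n-m-1$ others.

Regard the right side of (19), sampled at these $n+1$ points, as a linear function of $(c,\Xi,\dot K)$. We claim that it is injective at $\beta=0$.

Multiplying by $\det(\zeta I-A_K)\det(I-\zeta A_K^\top)$ turns it into a real vector polynomial of degree at most $2n$. If the samples vanish, this polynomial has $2n+2$ zeros, counting conjugates, so it vanishes identically. Now expand on the unit circle. The positive powers of $\zeta$ give
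$$\Xi B^\top(A_K^\top)^jE_K^\top a=0,\qquad j\ge0,$$
so $\Xi=0$ by observability. The negative powers then give $\dot KA_K^jBa=0$, so $\dot K=0$ by controllability. Finally $c=0$, which proves the claim.

Injectivity persists for small $\beta\ne0$. The vectors $b_j$ and the columns of $\tilde B$ span $\mathbb R^n$, so (18) holds. We have found a policy $\theta_0$, with $F_{\theta_0}$ onto, that is pinned by an $N$-periodic reference $z^0$.

*Step 3: almost every policy.* For general $\theta$, project $z^0$ onto $\ker F_\theta$:
$$z^0(\theta)=\big(I-F_\theta^\top(F_\theta F_\theta^\top)^{-1}F_\theta\big)z^0.$$
Both $\det(F_\theta F_\theta^\top)$ and the Gram determinant of $\mathcal D_\theta(z^0(\theta))$ are rational in $\theta$ and nonzero at $\theta_0$. Let $\varphi$ be the product of their numerators and $\|K-K_\star\|_F^2$. If $\theta\in\mathcal S$ and $\varphi(\theta)\ne0$, then $F_\theta$ is onto, $z^0(\theta)$ pins $\theta$, and $K\ne K_\star$.

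*Step 4: exact stationarity.* Fix such a $\theta$, write $z^0=z^0(\theta)$, and let $z=\epsilon^{-1}z^0+\epsilon h$. By (6), with adjoints taken for $\langle\cdot,\cdot\rangle$,
$$\nabla J_z(\theta)=\nabla_\theta\operatorname{tr}P_K+2\,\mathcal D_\theta(z^0+\epsilon^2h)^\top F_\theta h.$$
At $\epsilon=0$ the right side is affine in $h$, and its linear part $2\mathcal D_\theta(z^0)^\top F_\theta$ is onto. The implicit function theorem gives a bounded $h(\epsilon)$ that makes it vanish for small $\epsilon$.

For this choice, $F_\theta z=O(\epsilon)$ and $z=O(1/\epsilon)$. Hence
$$\nabla^2J_z(\theta)=2\epsilon^{-2}\,\mathcal D_\theta(z^0)^\top\mathcal D_\theta(z^0)+O(1),$$
which is positive definite for small $\epsilon\neq0$. Since $K\ne K_\star$, (1) and (6) give $J_z(\theta)>J_z^\star$. ∎

### B.2 Proof of Theorem 2

Let $n=1$, so that $K_v=\Gamma B$ with $\Gamma\in\mathbb R$. Theorem 3 covers $\Gamma\ge0$. If $\Gamma<0$, then
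$$\partial J_z/\partial\Gamma=2\langle(\Pi\Gamma-1)y,y\rangle\le-2\|y\|^2.$$
Stationarity forces $\|y\|=0$, hence $\|f\|=0$ and then $E_K=0$. The policy is therefore optimal.

For $n\ge2$, Theorem 1 leaves only $m=n$. It suffices to pin one policy $\theta_0$ with $K\ne K_\star$. Indeed, $\theta_0$ is then the only zero of $F_\theta z^0$ in a small closed ball that contains no policy with gain $K_\star$. For a large multiple of $z^0$, (6) shows that the minimum over this ball is attained in its interior. That point is a spurious local minimizer.

We will exhibit finitely many rational vectors $p(\zeta)\in\ker\Psi_{\theta_0}(\zeta)$ such that the identities $T_{\theta_0}[\dot\theta]p\equiv0$ force $\dot\theta=0$. The degrees involved are bounded independently of $\dot\theta$. Sampling these vectors on sufficiently large disjoint sets of roots of unity then gives (18).

Pinning does not involve the noise and is invariant under changes of state and input coordinates. We may thus assume $B=H_\star=I$, and orthogonal changes of coordinates remain available.

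*Case 1: $A_\star$ has a proper nonzero real invariant subspace.* Take a minimal one, and choose coordinates in which it is $\mathcal V=\mathbb R^k\times\{0\}$. Then $A_\star$ is block upper triangular with diagonal blocks $A_1,A_2$, and $A_1$ has simple eigenvalues.

Let $K=K_\star+\operatorname{diag}(0,\Delta)$. Then
$$D_K^{-1}=\operatorname{diag}\big(I,\ I+\Delta(\zeta I-A_2-\Delta)^{-1}\big).$$
By (5), $\Pi_K=\operatorname{diag}(I,\Pi_2)$, and its poles in the unit disk are eigenvalues of $A_2+\Delta$. Its coefficient of $\zeta^{-1}$ is $E_K=\operatorname{diag}(0,E_2)$, where $E_2=\Delta+O(\|\Delta\|^2)$.

We can therefore choose $\Delta$ so that $E_2$ is invertible and $A_K$ is stable with simple eigenvalues. A generic $a=(a_1,a_2)$ has $a_1\ne0$, is cyclic for $A_K$, and makes $E_2^\top a_2$ cyclic for $(A_2+\Delta)^\top$. Choose $C$ with $Ca_1=a_2$, and set
$$K_v=\begin{bmatrix}I&0\\C&0\end{bmatrix}.$$

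For $q=(q_1,Cq_1)$ we have $K_v\Pi_Kq=q$, so $\Pi_Kq\in\ker\Psi_\theta$. Suppose that, for a basis of such $q$ and hence for all of them,
$$\dot K_v\Pi_Kq+\dot KG_Kq+K_vW_K\dot K^\top\Pi_Kq\equiv0.$$

Take $q=a$. At an eigenvalue of $A_1$, only the middle term can have a pole. Its residue is a nonzero multiple of $\dot Kr$, where $r$ is the corresponding eigenvector of $A_K$. Thus $\dot K\mathcal V=0$. The range of $K_v^\top$ is the invariant subspace $\mathcal V$, so
$$K_vW_K\dot K^\top=(\dot KG_KK_v^\top)^\sim=0.$$

The positive powers of $\zeta$ now give $\dot K_v(A_K^\top)^jE_K^\top a=0$ for all $j\geq0$. These vectors span $\mathcal V^\perp$, so $\dot K_v=[X\ \ 0]$ for some $X$. The first term is then the constant $Xq_1$, and the negative powers give $\dot K=0$. Varying $q_1$ gives $X=0$.

*Case 2: there is no such subspace.* Then $n=2$ and $A_\star$ has nonreal eigenvalues. In particular, $A_\star$ is not symmetric.

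The map $K\mapsto E_K$ is a local diffeomorphism at $K_\star$. Let $E=E_K$ range over a small sphere about $0$ in the symmetric matrices. The off-diagonal entry of the skew part of $EA_K$ has opposite signs at the two multiples of $I$ on this sphere. It therefore vanishes somewhere. This gives $K$ arbitrarily close to $K_\star$ with
$$E=E^\top\ne0,\qquad EA_K=A_K^\top E.$$

The matrix $E(I-A_K^2)$ is symmetric and nonzero. Choose a unit vector $a$ with $a^\top E(I-A_K^2)a\ne0$, and put
$$a_0=(I+A_K^2)a,\qquad a_1=A_Ka.$$
These vectors are independent, because $A_K+A_K^{-1}$ has nonreal eigenvalues. Define $S=H_K+ES_0$, where $S_0a_0=-2A_Ka$ and $S_0a_1=-a$.

The matrix $S_0$ is bounded uniformly over unit $a$ and $K$ near $K_\star$, so $S$ is invertible when $E$ is small. It is not symmetric, since
$$a_0^\top Sa_1-a_1^\top Sa_0=-a^\top E(I-A_K^2)a\ne0.$$

Set $K_v=S^{-1}$ and
$$\ell(\zeta)=(\zeta I-A_K)(\zeta^{-1}I-A_K)a=a_0-(\zeta+\zeta^{-1})a_1.$$
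Then
$$\Pi_K\ell=H_K\ell+E\big[(\zeta+\zeta^{-1})a-2A_Ka\big]=S\ell,$$
so $S\ell\in\ker\Psi_\theta$. With $U=\dot K^\top S$, the identity $T_\theta[\dot\theta]S\ell\equiv0$ reads
$$\dot K_vS\ell+\dot K(\zeta^{-1}I-A_K)a+K_vW_KU\ell\equiv0.$$

Let $(\lambda_i,r_i)$, $i=1,2$, be the eigenpairs of $A_K$. The vector $\ell(1/\lambda_i)$ is a nonzero multiple of the other eigenvector. The absence of poles at $1/\lambda_i$ thus gives $r_1^\top Ur_2=r_2^\top Ur_1=0$. Hence $U=U^\top$ and $UA_K=A_K^\top U$, and the last term equals $K_vU(\zeta I-A_K)a$.

Subtracting the coefficients of $\zeta$ and $\zeta^{-1}$ gives
$$K_vUa=\dot Ka=K_v^\top Ua.$$
A nonzero skew $2\times2$ matrix is invertible, so $Ua=0$. Then also $UA_Ka=0$, so $U=0$ and $\dot K=0$. Finally, $\dot K_vSa_0=\dot K_vSa_1=0$ gives $\dot K_v=0$. ∎

## Appendix C. Proofs in Section 4

### C.1 Proof of Lemma 2

Write $\chi=\chi(K,X)$, so that $\Pi^{-1}\preceq\chi X$ on the circle. This bounds the tracking term in (6) by $\chi\langle f,Xf\rangle$.

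For the regulation term, write the optimal noise-free input from $x_0$ as $u_t=Kx_t+\ell_t$. Then $\ell$ is square summable and $x_t=A_K^tx_0+(G\ell)_t$. Sum (17) over $t$, and use Parseval's identity with $\Pi\succeq(\chi X)^{-1}$:
$$\begin{aligned}x_0^\top(P_\star-P_K)x_0&\ge\sum_t\big[\ell_t^\top(\chi X)^{-1}\ell_t+2\ell_t^\top EA_K^tx_0\big]\\&\ge-\chi\sum_t\|X^{1/2}EA_K^tx_0\|^2.\end{aligned}$$
Summing over an orthonormal basis of initial states gives $\operatorname{tr}(P_K-P_\star)\le\chi\operatorname{tr}(E^\top XE\Sigma)$. ∎

### C.2 Proof of Theorem 4

While $\Gamma\succ0$, (12) with $z=0$ shows that $\operatorname{tr}P_K$ is nonincreasing. Thus $K$ stays in a compact set of stabilizing gains. Also,
$$\frac{d}{d\tau}\Gamma^{-1}=H_K-\Gamma^{-1}.$$
So $\Gamma^{-1}$ is a weighted average of its initial value and past values of $H_K$. It stays in a compact set of positive definite matrices, and the solution is global.

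By (5), $dD_K/d\tau=\Gamma EG_\star=\Gamma EGD_K$. Therefore
$$\frac d{d\tau}\big(D_K^\sim\Gamma^{-1}D_K\big)=D_K^\sim(\Pi-\Gamma^{-1})D_K=H_\star-D_K^\sim\Gamma^{-1}D_K.$$
The matrix function $Z=H_\star^{-1/2}D_K^\sim\Gamma^{-1}D_KH_\star^{-1/2}$ thus moves along a straight line:
$$Z(\tau)=I+e^{-\tau}(Z(0)-I).$$
By (5), its largest eigenvalue over the circle is $\chi(K,\Gamma)$. This number therefore equals $\chi_\tau=1+e^{-\tau}(\chi_0-1)$.

Lemma 2 and (12) give
$$\frac{d}{d\tau}J_\mu\le-\frac{2}{\chi_\tau}(J_\mu-J_\mu^\star).$$
Since $\int_0^\tau ds/\chi_s=\ln\big((\chi_0+e^\tau-1)/\chi_0\big)$, we obtain
$$J_\mu(\theta(\tau))\le\alpha J_\mu(\theta(0))+(1-\alpha)J_\mu^\star,$$
where $\alpha\in(0,1]$ is the factor in (15). By (4), this bound and monotonicity extend to every bounded reference. The case $z=0$ gives $K\to K_\star$, and then $\Gamma^{-1}\to H_\star$.

For sharpness, (5) and (7) give
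$$F_\theta=(Z^{-1}-I)H_\star^{-1/2}G_\star^\sim Q.$$
Take a frequency at which $Z(0)$ has the eigenvalue $\chi_0$. Since $G_\star^\sim Q$ has full row rank there, we can choose a sinusoid that $H_\star^{-1/2}G_\star^\sim Q$ maps to the corresponding eigenvector. Its tracking term is proportional to $(1/\chi_\tau-1)^2$. For $\chi_0\ne1$, the ratio of this term to its initial value is exactly $\alpha$. Letting the amplitude grow makes the regulation term negligible. ∎

## Appendix D. Proof of Theorem 5

*Descent.* Use the norm $\|\theta\|^2=\operatorname{tr}(K^\top M^{-1}K)+\|\Gamma\|_F^2$. Then (16) is projected gradient descent on the convex set $\mathcal F=\mathbb R^{m\times n}\times\mathcal B$.

By (6), some $\bar g>0$ bounds the initial gap for all admissible references. Every stabilizing point of $\mathcal F$ with gap at most $\bar g$ lies in the compact set
$$\Omega=\{(K,\Gamma):\rho(A_K)<1,\ \operatorname{tr}(P_K-P_\star)\le\bar g,\ \Gamma\in\mathcal B\}.$$
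Choose $r>0$ so that the closed $r$-neighborhood of $\Omega$ contains only stabilizing policies. On it, the first three derivatives of $J_z$ are bounded by some $L$, uniformly in $z$.

For $\eta\le\min\{1,r\}/L$, a step from $\theta\in\Omega$ has length at most $r$. The quadratic upper bound and the definition of the projection give
$$g^+\le g+\min_{\theta'\in\mathcal F}\Big\{\nabla J_z(\theta)[\theta'-\theta]+\frac{\|\theta'-\theta\|^2}{2\eta}\Big\},\tag{20}$$
where $g,g^+$ are the gaps before and after the step. Taking $\theta'=\theta$ shows by induction that the gaps are nonincreasing and the iterates stay in $\Omega$.

*Uniform rate.* If $\Gamma\in\mathcal B$, the matrix in (13) satisfies
$$0\preceq\Gamma'\preceq\Gamma+s_1\big(\Gamma-\underline\sigma(R)\Gamma^2\big)\preceq I/\underline\sigma(R).$$
Also $H^{-1}\in\mathcal B$. Hence $\theta+sd\in\mathcal F$ for $0\le s\le s_0$.

Let $c_1$ bound $\chi(K,H^{-1})$, $\|d\|$ and $1/s_0$ on $\Omega$, and set
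$$\eta_0=\min\{1/L,\ r/L,\ c_1^2/\bar g\}.$$
Take $\theta'=\theta+sd$ with $s=\eta g/c_1^3\le s_0$. Then (11) and (20) give
$$g^+\le g-\frac{\eta g^2}{2c_1^4}.\tag{21}$$
While the gap is positive, $1/g$ thus increases by at least $\eta/(2c_1^4)$ per step. This proves the first bound with $c=2c_1^4$.

*Distance to the minimizers.* Now fix $z$, and let constants depend on it. For $\theta\in\Omega$, (1) and (6) give $\|K-K_\star\|=O(\sqrt g)$ and $\|F_\theta z\|\le\sqrt g$. The map $\theta\mapsto F_\theta z$ is Lipschitz on $\Omega$. With $y_\star=G_\star^\sim Qz$, it follows that
$$\|H_\star^{1/2}(\Gamma-\Gamma_\star)y_\star\|=\|F_{(K_\star,\Gamma)}z\|=O(\sqrt g).$$

Let $\mathcal N$ be the null space of the seminorm $X\mapsto\|Xy_\star\|$ on symmetric matrices. By finite dimensionality, $\Gamma=\Gamma_1+X$ with $\Gamma_1\in\Gamma_\star+\mathcal N$ and $\delta=\|X\|_F=O(\sqrt g)$.

The set $\mathcal B$ contains a ball of some radius $r_0>0$ about $\Gamma_\star$. Define
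$$\bar\Gamma=\frac{r_0\Gamma_1+\delta\Gamma_\star}{r_0+\delta}\in\Gamma_\star+\mathcal N.$$
It equals $\Gamma$ if $\delta=0$. Otherwise it is a convex combination of $\Gamma$ and $\Gamma_\star-r_0X/\delta$. In both cases $\bar\Gamma\in\mathcal B$ and $\|\bar\Gamma-\Gamma\|_F=O(\delta)$.

Thus $\bar\theta=(K_\star,\bar\Gamma)\in\Omega$ has gap zero, and $\|\theta-\bar\theta\|^2\le c_2g$ for some $c_2\ge\eta_0$.

*Linear rate.* By (6), $\bar\theta$ is an unconstrained minimizer, so $\nabla J_z(\bar\theta)=0$. Taylor expansion gives
$$\nabla J_z(\theta)[\theta-\bar\theta]=2g+O(g^{3/2})\ge g$$
whenever $g$ is below some threshold $g'>0$. In that case, take $\theta'=\theta+(\eta/c_2)(\bar\theta-\theta)$ in (20) to obtain
$$g^+\le\Big(1-\frac{\eta}{2c_2}\Big)g.$$
For $g\ge g'$, use (21). The claim follows with $\nu=\min\{1/(2c_2),\ g'/(2c_1^4)\}$. ∎

## References

Bazanella, A. S., Gevers, M., Mišković, L. and Anderson, B. D. O. (2008). Iterative minimization of $H_2$ control performance criteria. *Automatica* 44.

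Bhandari, J. and Russo, D. (2019). Global optimality guarantees for policy gradient methods. arXiv:1906.01786.

Bhole, A., Mahmoudi Filabadi, M., Crevecoeur, G. and Lefebvre, T. (2026). KL-regularized policy iteration for adaptive LQR: Gain updates and probing from one policy improvement. arXiv:2611.12741.

Bu, J., Mesbahi, A., Fazel, M. and Mesbahi, M. (2019). LQR through the lens of first order methods: Discrete-time case. arXiv:1907.08921.

Fazel, M., Ge, R., Kakade, S. M. and Mesbahi, M. (2018). Global convergence of policy gradient methods for the linear quadratic regulator. *International Conference on Machine Learning*, 1467–1476.

Hewer, G. (1971). An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Transactions on Automatic Control* 16.

Heymann, M. (1968). Comments on "Pole assignment in multi-input controllable linear systems". *IEEE Transactions on Automatic Control* 13.

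Kang, S. and You, K. (2026). Direct data-driven linear quadratic tracking via policy optimization. arXiv:2605.15563.

Kang, S., Zhao, F. and You, K. (2024). Linear convergence of data-enabled policy optimization for linear quadratic tracking. arXiv:2410.05596.

Lewis, F. L., Vrabie, D. and Syrmos, V. L. (2012). *Optimal Control*. Wiley.

Ren, Z., Zhong, A. and Li, N. (2020). LQR with tracking: A zeroth-order approach and its global convergence. arXiv:2011.01815.

Shakeri, S., Baranyi, P. and Mesbahi, M. (2026). Hidden star-convexity in policy optimization for gain-scheduled LQR: Extended version. arXiv:2608.02493.

Wilson, G. T. (1972). The factorization of matricial spectral densities. *SIAM Journal on Applied Mathematics* 23.

Zhao, F., Dörfler, F., Chiuso, A. and You, K. (2024). Data-enabled policy optimization for direct adaptive learning of the LQR. arXiv:2401.14871.

Zhao, F., You, K. and Başar, T. (2023). Global convergence of policy gradient primal-dual methods for risk-constrained LQRs. *IEEE Transactions on Automatic Control* 68, 2934–2949.

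Zheng, Y. and Tang, Y. (2026). No spurious local minima in full-order linear quadratic Gaussian control. arXiv:2609.32875.
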